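\documentclass{lmcs}

\begin{document}

\title[Lemma Learning on a Tractable Class]{Lemma Learning Is Superpolynomial on a Tractable Class of Matching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Nivelle reduces subsumption in geometric resolution to a constraint
satisfaction problem with forbidden tuples, called blockings. He solves
it by backtracking with lemma learning, or by translation to SAT.
We show that these methods can need superpolynomial time on problems
whose structure alone guarantees a polynomial algorithm.
We define \emph{woven} problems by a condition on the scopes of the
blockings, relative to a layout of the variables in rows and columns.
Given the layout, they can be solved in polynomial time over every domain.
We construct unsolvable, Boolean, woven problems of size $N$ on which
both of his lemma calculi, and resolution on both of his translations,
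need $N^{\Omega(\log N)}$ steps. In particular, there is a class of
hypergraphs of bounded $\beta$-hypertree width on which SAT is
polynomial for every choice of clauses, while resolution is not
polynomially bounded. After that, we show that $N^{O(\log N)}$ steps
suffice for all unsolvable woven problems. Finally, we give a third
translation to SAT, which uses the layout, and under which they have
resolution refutations of polynomial length.
\end{abstract}

\maketitle

\section{Introduction}
\label{Sect_intro}

This paper is about the cost of negative constraints in matching.
For example, one may have to assign constants to $X,Y,Z$ in such a way
that $p(X,Y)$ and $q(X,Y,Z)$ match neither $p(0,0)$ nor $q(0,1,2)$.
In geometric resolution, such conditions come from the conclusions of
the formula that is being matched. De Nivelle \cite{deNivelle2018}
calls the forbidden tuples \emph{blockings}. He keeps them in the
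problem, because listing the permitted tuples can take exponential
space. He then compares backtracking with two kinds of learnt lemmas
against two translations to SAT, with the aim of finding the best
general matching algorithm.

One would like a general algorithm to take advantage of structure
without being told about it. If the shape of a formula guarantees that
matching is polynomial for all interpretations, does learning then
finish in polynomial time, at least when it makes the best possible
choices? We show that the answer is no. The question also makes sense
for propositional SAT, and no knowledge of geometric logic is needed
for reading the paper.

\begin{defi}
\label{Def_gcsp}
Let $D$ be a finite, nonempty set of constants. A \emph{substlet} is a
partial assignment of constants to variables, written as a set of pairs
$v/x$. A total assignment $\Theta$ makes it \emph{true} if $\Theta$
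contains it. Two substlets \emph{conflict} if they disagree on a variable.

A \emph{generalized constraint satisfaction problem} (GCSP) is a pair
$(\Sigma^+,\Sigma^-)$. The members of $\Sigma^+$ are sets of substlets
over a common set of variables. The members of $\Sigma^-$ are substlets,
called \emph{blockings}. A \emph{solution} makes a substlet from every
member of $\Sigma^+$ true, and no blocking. The \emph{size} $N$ is the
total number of occurrences of pairs $v/x$.

We call a GCSP \emph{negative} if $\Sigma^+$ consists of the sets
$\{\,v/x \mid x\in D\,\}$, one for every variable $v$.
The \emph{scope} of a blocking is the set of its variables. The scopes
form the \emph{hypergraph} of a negative GCSP.
\end{defi}

\noindent
Negative GCSPs result from geometric formulas whose premises are domain
atoms. The formula determines the possible scopes, and the
interpretation determines the blockings. When $D=\{0,1\}$, a negative
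GCSP is a CNF formula, with one clause for every blocking.

\begin{defi}
\label{Def_woven}
A \emph{layout} with $T$ columns and $L$ rows is a partition of the
variables into nonempty sequences $C_{t,j}$
$(1\le t\le T,\ 1\le j\le L)$, called \emph{cells}.
A negative GCSP is \emph{woven} if it has a layout in which every
blocking is of one of the following kinds:
\begin{enumerate}
\item A \emph{cell blocking}, whose scope is a nonempty initial segment
      of a cell.
\item A \emph{row blocking}, whose scope is $C_{t,j}\cup C_{t+1,j}$.
\item A \emph{column blocking}, whose scope is
      $C_{t,1}\cup\cdots\cup C_{t,j}$ with $j\ge2$.
\end{enumerate}
\end{defi}

\noindent
This is a condition on the hypergraph only. It does not restrict the
domain, the forbidden tuples, or their number.

\begin{thm}
\label{Thm_main}\leavevmode
\begin{enumerate}
\item Woven GCSPs, given with a layout, can be solved in polynomial time.
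\item There is an explicit, infinite family of unsolvable woven GCSPs
      over $\{0,1\}$, for which the following refutations all require
      length $N^{\Omega(\log N)}$: refutations with the flat lemmas or
      the unrestricted lemmas of \cite{deNivelle2018}, resolution
      refutations of its two SAT translations, and resolution
      refutations of the CNF formula itself.
\item Every unsolvable woven GCSP has a refutation with flat lemmas of
      length $N^{O(\log N)}$.
\item Woven GCSPs, given with a layout, can be translated to SAT in
      polynomial time, in such a way that the unsolvable ones have
      resolution refutations of polynomial length.
\end{enumerate}
\end{thm}

\noindent
The calculi are recalled in Section~\ref{Sect_learning}. A failing run
of de Nivelle's learning algorithm yields a refutation of length
polynomial in its running time. The same is true for standard clause
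learning \cite{BKS2004}. Hence no choice of branching heuristic, restarts
or lemma deletion can avoid the bound in part~2. For the hard family, the
layout can be recovered from the hypergraph. This gives a statement
about SAT alone.

\begin{cor}
\label{Cor_sat}
There is a class $\mathcal H$ of hypergraphs of bounded
$\beta$-hypertree width with the following property: Satisfiability of
CNF formulas with hypergraph in $\mathcal H$ is decidable in polynomial
time, but infinitely many unsatisfiable ones need resolution refutations
of length $N^{\Omega(\log N)}$.
\end{cor}

\noindent
To our knowledge, this is the first polynomial class defined by
hypergraphs alone, on which resolution is shown not to be polynomially
bounded. Several earlier results pointed the other way.
When arities are bounded and domains are arbitrary, a recursively
enumerable class of hypergraphs is tractable only if it has bounded
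treewidth, unless $\mathrm{FPT}=\mathrm{W}[1]$ \cite{Grohe2007}.
In that case, variable elimination gives short refutations.
For unbounded arities, Davis--Putnam resolution is polynomial on
$\beta$-acyclic formulas \cite{OPS2013}, which are the formulas of
$\beta$-hypertree width one \cite{GP2004}. It is also polynomial for
bounded nest-set width \cite{Lanzinger2021}. Cai and Li \cite{CaiLi2026}
obtain short refutations for bounded weighted incidence treewidth.
Recent width bounds for queries with negation \cite{CCIS,FK2026} use one
variable order for all subhypergraphs. For woven problems, the
decomposition that we use depends on the assignment being considered.
The classical lower bounds for resolution, like
\cite{Haken1985,Urquhart1987}, concern formulas that are easy because of
the particular clauses that they contain. Their hypergraphs give no such
guarantee.

Our lower bound uses several known tools. Making all lines of a short
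proof narrow by a random restriction is the method of Beame and Pitassi
\cite{BP1996}. It was used in \cite{ALN2016} for obtaining bounds of
form $n^{\Omega(w)}$. The games that we use follow
\cite{Pudlak2000,AD2008}. The underlying contradiction is the set of
paths of a binary tree, whose hardness measures were studied by Gwynne
and Kullmann \cite{GK2013}. The new ingredient is a way of making each
bit of this contradiction expensive to remember, while the number of
blockings stays polynomial and the hypergraph stays tractable.

In Section~\ref{Sect_woven} we study the structure of woven problems,
and in Section~\ref{Sect_matching} we give the polynomial algorithm.
Section~\ref{Sect_learning} brings the different forms of learning into
a common form. Section~\ref{Sect_lower} contains the lower bound.
It can be read directly after Section~\ref{Sect_learning}.
Parts 3 and 4 of Theorem~\ref{Thm_main} are proven in
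Sections~\ref{Sect_upper} and~\ref{Sect_SAT}.

\section{The Structure of Woven Problems}
\label{Sect_woven}

We first bound the width. A hypergraph has \emph{generalized hypertree
width} at most $w$ if it has a tree decomposition in which every bag is
contained in the union of at most $w$ hyperedges. Its hypertree width is
then at most $3w+1$ \cite{AGG2007}. The \emph{$\beta$-hypertree width} is
the largest hypertree width of a subset of the hyperedges.

\begin{lem}
\label{Lem_width}
Every set $E$ of scopes of a woven GCSP has generalized hypertree width
at most $3$.
\end{lem}
\begin{proof}
Delete the variables that do not occur in $E$. What remains of a cell is
empty or lies in a single member of $E$. Let $P_t$ be the largest scope
of form $C_{t,1}\cup\cdots\cup C_{t,j}$ in $E$, and let $h_t=j$.
If there is none, put $P_t=\emptyset$ and $h_t=0$. Add columns $0$ and
$T+1$ with empty cells, with $P_0=P_{T+1}=\emptyset$ and $h_0=h_{T+1}=L$.

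Starting with $(0,T+1)$, split every pair $(l,r)$ with $r>l+1$ into
$(l,t)$ and $(t,r)$, where $t$ maximizes $h_t$ among the columns
strictly between $l$ and $r$. Give $(l,r)$ the bag
$P_l\cup P_t\cup P_r$. The bags form a tree, in which the occurrences of
every $P_t$ are connected.

Fix a row $j$, and let $l<r$ be consecutive among the columns $t$ with
$h_t\ge j$. Whenever a pair properly encloses $(l,r)$, it is split at a
column with $h_t\ge j$, so that one of its two parts still encloses
$(l,r)$. Hence $(l,r)$ itself occurs, and some bag contains
$P_l\cup P_r$. To this bag, attach the path of bags
\[ C_{l,j}\cup C_{t,j}\cup C_{t+1,j} \qquad (t=r-1,\ r-2,\ \ldots,\ l). \]
Do this for all such $j,l,r$. Now every scope lies in a bag, the
occurrences of every cell are connected, and every bag is covered by at
most three members of $E$.
\end{proof}

\noindent
Next we replace blockings by short lists of permitted prefixes.
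Complementing a table by means of a decision tree is a known technique,
see \cite{KW2007}.

\begin{defi}
\label{Def_frontier}
Consider words of length at most $k$, where every position has its own
finite alphabet and $k\ge1$. Let $W$ be a set of nonempty words.
A word is \emph{open} if it is empty or a proper prefix of a member of
$W$. A \emph{frontier word} is a word that is not open, and that results
from appending one letter to an open word.
\end{defi}

\begin{lem}
\label{Lem_frontier}
Every word $u$ of length $k$ has exactly one frontier word $s$ as a
prefix. A member of $W$ is a prefix of $u$ iff it is a prefix of $s$.
\end{lem}
\begin{proof}
The open words are closed under prefixes, and $u$ is not open. Hence $s$
is the shortest prefix of $u$ that is not open. If $w\in W$ were a prefix
of $u$ longer than $s$, then $s$ would be open.
\end{proof}

\begin{defi}
\label{Def_exit}
For a cell $C$, let $W$ consist of the nonempty restrictions of the
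blockings to $C$, viewed as words over $D$. A \emph{state} of $C$ is a
frontier word that has no cell blocking as a prefix.

For a column $t$, take the states of $C_{t,j}$ as alphabet of position
$j$. Let $W$ consist of the column blockings of $t$ whose restrictions to
cells are all states. An \emph{exit} of $t$ is a frontier word that has
no member of $W$ as a prefix. The \emph{height} $|s|$ of an exit is its
number of states. We write $s_j$ for its $j$-th state.
\end{defi}

\begin{exa}
Let $D=\{0,1,2\}$. Consider a column whose cells are the single
variables $X,Y,Z$, with blockings $(X,Y)/(0,0)$ and $(X,Y,Z)/(0,1,2)$.
Every cell has states $0,1,2$. The open words of the column are
$(\,)$, $(0)$ and $(0,1)$. Its exits are
\[ (1),\quad (2),\quad (0,2),\quad (0,1,0),\quad (0,1,1). \]
\end{exa}

\noindent
All these words can be viewed as substlets. A cell or column has at most
$N+1$ open words, so that all states and exits can be listed in
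polynomial time. Lemma~\ref{Lem_frontier}, applied first to the cells and
then to the columns, gives the following.

\begin{lem}
\label{Lem_states}
A woven GCSP is solvable iff one can choose a state for every cell, such
that no two neighbouring states in a row form a row blocking, and the
states of every column begin with an exit.
\end{lem}

\section{Matching Using Exits}
\label{Sect_matching}

An exit of height $h$ fixes the first $h$ rows of its column, and leaves
the other rows free. The algorithm splits a range of columns at an exit
of maximal height.

We add columns $0$ and $T+1$. Their cells have one dummy state, which is
the empty substlet and takes part in no blocking. Each of them has one
exit of height $L$. We call these exits $e_0$ and $e_{T+1}$.

\begin{defi}
\label{Def_fillable}
Let $l<r$. A state $a$ of $C_{l,j}$ \emph{reaches} a state $b$ of
$C_{r,j}$ if the cells of row $j$ between them can be given states, such
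that no two neighbours from $a$ up to $b$ form a row blocking.

Let $p,q$ be exits of columns $l,r$, and let $0\le h\le\min(|p|,|q|)$.
We call the columns strictly between $l$ and $r$, and their exits,
\emph{inner}. The triple $(p,q,h)$ is \emph{fillable} if the first $h$
cells of all inner columns can be given states, such that
\begin{enumerate}
\item together with $p$ and $q$, they form no row blocking in rows
      $1,\ldots,h$, and
\item the $h$ states of every inner column begin with an exit.
\end{enumerate}
\end{defi}

\noindent
By Lemma~\ref{Lem_states}, the GCSP is solvable iff $(e_0,e_{T+1},L)$ is
fillable.

\begin{lem}
\label{Lem_rec}
A triple $(p,q,0)$ is fillable iff there are no inner columns.
For $h\ge1$, a triple $(p,q,h)$ is fillable iff one of the following holds:
\begin{description}
\item[ROW] $(p,q,h-1)$ is fillable, and $p_h$ reaches $q_h$.
\item[SPLIT] There is an inner exit $s$ with $|s|=h$, for which
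      $(p,s,h)$ and $(s,q,h)$ are fillable.
\end{description}
\end{lem}
\begin{proof}
The first claim holds because exits are nonempty. In case ROW, add the
connecting states of row $h$ to the given filling. In case SPLIT, join the
two fillings along $s$. Conversely, take a filling of $(p,q,h)$. If an
inner column uses an exit of height $h$, then SPLIT holds. Otherwise, the
first $h-1$ rows are a filling of $(p,q,h-1)$, and row $h$ shows that
$p_h$ reaches $q_h$.
\end{proof}

\noindent
There are polynomially many triples, and reaching is ordinary graph
reachability. Hence Lemma~\ref{Lem_rec} can be evaluated in polynomial
time, in order of increasing $h+(r-l)$. Storing one filling for every
fillable triple also produces a solution. This proves part~1 of
Theorem~\ref{Thm_main}.

\section{Conflict Learning}
\label{Sect_learning}

We recall the rules of \cite[Sections 4 and 5]{deNivelle2018}, in the
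form that they take for negative GCSPs.

\begin{defi}
\label{Def_rules}
A \emph{flat lemma} $\lambda$ assigns a set $\lambda(v)\subseteq D$ to
every variable. It is true under $\Theta$ if $v\Theta\in\lambda(v)$ for
some $v$. For a substlet $\alpha$, the flat lemma $\neg\alpha$ assigns
$D\setminus\{x\}$ to $v$ if $v/x\in\alpha$, and $\emptyset$ to all other
variables. The rules are:
\begin{description}
\item[PROJECTION] Derive any $\lambda$ that has $\lambda(v)=D$ for some $v$.
\item[$\sigma$-RESOLUTION] Derive $\neg\sigma$, for a blocking $\sigma$.
\item[RESOLUTION] From $\lambda_1,\ldots,\lambda_k$ and a variable $v$,
      derive the lemma that assigns $\bigcap_i\lambda_i(v)$ to $v$, and
      $\bigcup_i\lambda_i(v')$ to every $v'\ne v$.
\end{description}

An \emph{unrestricted lemma} is a set of substlets, read as a
disjunction. One starts from the members of $\Sigma^+$ and the lemmas
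$\neg\sigma$, written as sets of single assignments. From
$\lambda_1,\lambda_2$ one derives
$(\lambda_1\setminus\mu_1)\cup(\lambda_2\setminus\mu_2)$, provided that
every member of $\mu_1\subseteq\lambda_1$ conflicts with every member of
$\mu_2\subseteq\lambda_2$.

A \emph{refutation} is a derivation of the empty lemma. Its
\emph{length} is the number of lemmas in it. Lemmas may be reused freely.
\end{defi}

\noindent
In the two SAT translations of \cite[Section 6]{deNivelle2018}, every atom
stands for a substlet from $\Sigma^+$ or for a single assignment. For a
negative GCSP, every atom therefore means $v\Theta=x$, for some $v$ and
$x$. Under this reading, every clause of the translations is either true
for all $\Theta$, or equivalent to $\neg\sigma$ for a blocking $\sigma$.

It is convenient to represent a lemma by the assignments that it rejects.

\begin{defi}
\label{Def_box}
Let $D=\{0,\ldots,m\}$. A \emph{box} is a set of total assignments that
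is a product of intervals of $D$, one for every variable. Empty intervals
are allowed. A \emph{box refutation} is a sequence of boxes that ends
with the set of all assignments. Every box $B$ in it must satisfy one of
the following:
\begin{enumerate}
\item There is a blocking that is true under all $\Theta\in B$.
\item There are earlier boxes $B',B''$ with $B\subseteq B'\cup B''$.
\end{enumerate}
\end{defi}

\begin{lem}
\label{Lem_to_box}
Consider a negative GCSP over $\{0,1\}$. If it has a refutation of length
$S$, of one of the kinds in Theorem~\ref{Thm_main}(2), then it has a box
refutation of length at most $S$.
\end{lem}
\begin{proof}
Every line is a disjunction of conditions $v\Theta=x$. For unrestricted
lemmas this holds because their rule creates no new substlets. Replace
every line by the set of assignments that make it false. This is a box,
since every subset of $\{0,1\}$ is an interval.

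Initial lines become empty, or become the set of assignments that make
some blocking true. Hence they satisfy condition~1. Propositional
resolution and the rule for unrestricted lemmas are sound and have two
premises, so that they satisfy condition~2.

It remains to consider a flat lemma $\lambda$ obtained by RESOLUTION on
$v$. For every $x\in\{0,1\}\setminus\lambda(v)$, select a premise
$\lambda_i$ with $x\notin\lambda_i(v)$. If $\Theta$ makes $\lambda$
false, it makes the premise selected for $v\Theta$ false. At most two
premises were selected.
\end{proof}

\section{A Lower Bound for Conflict Learning}
\label{Sect_lower}

Take the complete binary tree of height $L\ge3$, and number its $T=2^L$
leaves from left to right. For a leaf $t$ and $1\le j\le L$, let $t^j$ be
its ancestor at height $j$. A \emph{pointing} $\pi$ lets every non-leaf
node point to one of its children. Following the pointers from the root
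leads to a leaf, which we call the \emph{target} of $\pi$. It is the only
leaf towards which all ancestors point.

Our problem states that there is a pointing without a target. Every leaf
$t$ has its own copy $X_{t,j}$ of the pointer of $t^j$. The copy is a
number, which is even if $t^j$ points towards $t$. Forbidding all columns
of even numbers directly would take too many blockings. We therefore
require that the even numbers at the beginning of a column are equal.

\begin{defi}
\label{Def_hard}
Let $n\ge1$ and $m=2n^2+2n+1$. The negative GCSP $\Gamma_{L,n}$ has
domain $\{0,\ldots,m\}$, variables $X_{t,j}$, and the following blockings:
\begin{description}
\item[COPY] Assume that $t^j=(t+1)^j$. If $t$ and $t+1$ descend from the
      same child of this node, block $(X_{t,j},X_{t+1,j})/(a,b)$ for all
      $a,b$ of different parity.      Otherwise, block it for all $a,b$ of equal parity.
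\item[SAME] For $2\le j\le L$ and even $a\ne b$, block
      $(X_{t,1},\ldots,X_{t,j})/(a,\ldots,a,b)$.
\item[FULL] For even $a$, block $(X_{t,1},\ldots,X_{t,L})/(a,\ldots,a)$.
\end{description}
\end{defi}

\noindent
The problem is woven, with single variables as cells. It has no solution.
By COPY, for a node at height $j$, the leaves $t$ below it with even
$X_{t,j}$ are exactly those that descend from one of its two children.
This defines a pointing. In the column of its target, all values are
even. They are equal by SAME, and this violates FULL.

\begin{thm}
\label{Thm_box}
If $n\ge4TL$, then every box refutation of $\Gamma_{L,n}$ has length at least
\[ \frac12\left(\frac{n}{4TL}\right)^{L/6}. \]
\end{thm}

\noindent
The proof has two parts. We first show that a pointing can hide its
target from a small set of questions. After that, we show that the boxes
of a short refutation ask only few questions.

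\begin{defi}
The \emph{depth} $d_\pi(t)$ of a leaf $t$ is the largest
$d\in\{0,\ldots,L\}$ for which $t^1,\ldots,t^d$ all point towards $t$.
A \emph{question} is a node of the tree. The \emph{answer} of $\pi$ to a
leaf $t$ is $d_\pi(t)$. Its answer to another node is the pointer of that
node. We call $\pi$ \emph{safe} for a set of questions $Q$ if its target
is not in $Q$.
\end{defi}

\begin{lem}
\label{Lem_safe}
Let $Q\subseteq Q'$ be sets of questions with $|Q'|\le L$. If $\pi$ is
safe for $Q$, then some $\pi'$ is safe for $Q'$, and gives the same
answers as $\pi$ on $Q$.
\end{lem}
\begin{proof}
We can add the questions one at a time. Hence assume that $|Q|<L$ and
$Q'=Q\cup\{t\}$. If $t$ is not the target of $\pi$, take $\pi'=\pi$.
Otherwise, consider the $L$ ancestors of $t$.

Every question in $Q$ marks at most one of them. A non-leaf node marks
itself, if it is an ancestor of $t$. A leaf $t'\in Q$ differs from $t$,
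and marks the lowest common ancestor $u$ of $t$ and $t'$. Node $u$ points
away from $t'$. It follows that $d_\pi(t')$ is determined by the pointers
of $u$ and of the ancestors of $t'$ below $u$. The latter are not
ancestors of $t$.

Some ancestor of $t$ is unmarked. Let $\pi'$ result from reversing its
pointer. The answers on $Q$ do not change, so that no leaf in $Q$ gets
depth $L$. Moreover, $t$ is no longer the target.
\end{proof}

\noindent
We now turn pointings into assignments. Choose numbers
\[ \kappa_t\in\{1,\ldots,n^2\},\qquad \delta_{t,j}\in\{1,\ldots,n\}. \]
For every pointing $\pi$, define
\[ X_{t,j}\Theta_\pi=
\begin{cases}
2\kappa_t & \text{if } j\le d_\pi(t),\\
2(\kappa_t+\delta_{t,j}) & \text{if } j>d_\pi(t) \text{ and } t^j \text{ points towards } t,\\
2(\kappa_t+\delta_{t,j})+1 & \text{if } t^j \text{ points away from } t.
\end{cases} \]

\begin{lem}
\label{Lem_only}
The only blocking that $\Theta_\pi$ makes true is a FULL blocking in the
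column of the target of $\pi$.
\end{lem}
\begin{proof}
The value of $X_{t,j}$ is even iff $t^j$ points towards $t$, so that no
COPY blocking is true. The longest even initial segment of column $t$ has
length $d_\pi(t)$, and it is constant. Hence no SAME blocking is true,
and a FULL blocking is true only if $d_\pi(t)=L$.
\end{proof}

\begin{defi}
\label{Def_questions}
An interval \emph{splits} a set if it contains some, but not all, of its
elements. Let $B$ be a box, with interval $I_{t,j}$ for $X_{t,j}$.
\begin{itemize}
\item $B$ \emph{sees column} $t$ if some $I_{t,j}$ splits
      $\{2\kappa_t,\ 2\kappa_t+1,\ \ldots,\ 2\kappa_t+2n+1\}$.
\item $B$ \emph{sees cell} $(t,j)$ if $I_{t,j}$ splits
      $\{2(\kappa_t+\delta_{t,j}),\ 2(\kappa_t+\delta_{t,j})+1\}$.
\end{itemize}
The set $Q(B)$ contains the leaf $t$ for every column $t$ that $B$ sees,
and the node $t^j$ for every cell $(t,j)$ that $B$ sees.
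\end{defi}

\begin{lem}
\label{Lem_determined}
If $\pi$ and $\pi'$ give the same answers on $Q(B)$, then
$\Theta_\pi\in B$ iff $\Theta_{\pi'}\in B$.
\end{lem}
\begin{proof}
Consider a variable $X_{t,j}$. Both of its values lie between $2\kappa_t$
and $2\kappa_t+2n+1$. If $B$ does not see column $t$, then $I_{t,j}$
contains both or neither. Otherwise, $d_\pi(t)=d_{\pi'}(t)$. If $j$ is at
most this depth, the values are equal. If $j$ is larger, both belong to
$\{2(\kappa_t+\delta_{t,j}),\ 2(\kappa_t+\delta_{t,j})+1\}$. Either
$I_{t,j}$ does not split this pair, or $t^j\in Q(B)$ and the values are
again equal.
\end{proof}

\begin{lem}
\label{Lem_random}
Choose all $\kappa_t$ and $\delta_{t,j}$ uniformly and independently.
For every box $B$ and integer $w\ge1$, the probability that $B$ sees at
least $w$ columns, or at least $w$ cells, is at most $2(4TL/n)^w$.
\end{lem}
\begin{proof}
An interval can split a set of consecutive integers only if this set
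contains both $x$ and $x+1$, where $x$ is the maximum of the interval, or
its minimum minus one. For fixed $x$, the set
$\{2\kappa,\ldots,2\kappa+2n+1\}$ contains $x$ and $x+1$ only if
$x/2-n\le\kappa\le x/2$. At most $n+1$ integers $\kappa$ have this
property. Hence $B$ sees a given column with probability at most
$2L(n+1)/n^2\le4L/n$. These events are independent, so that $B$ sees at
least $w$ columns with probability at most $(4TL/n)^w$.

Now fix all $\kappa_t$. The $n$ values of $\delta_{t,j}$ give $n$
disjoint pairs, of which $I_{t,j}$ splits at most two. Hence the $TL$
cells are seen independently, each with probability at most $2/n$. At
least $w$ are seen with probability at most $(2TL/n)^w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_box}]
Let $w=\lceil L/6\rceil$. Suppose that there is a box refutation of
length less than $\frac12(n/(4TL))^w$. By Lemma~\ref{Lem_random}, we can
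fix the $\kappa_t$ and $\delta_{t,j}$ in such a way that each of its
boxes sees fewer than $w$ columns and fewer than $w$ cells. Every box $B$
of the refutation then has
\[ |Q(B)|\le2(w-1)<L/3. \]
We prove by induction along the refutation that $\Theta_\pi\notin B$,
whenever $\pi$ is safe for $Q(B)$. Suppose that $\pi$ is safe for $Q(B)$
and that $\Theta_\pi\in B$.
\begin{itemize}
\item Assume that a blocking $\sigma$ is true throughout $B$. By
Lemma~\ref{Lem_only}, it is a FULL blocking of some column $t$.
Lemma~\ref{Lem_safe} gives a $\pi'$ that is safe for $Q(B)\cup\{t\}$, and
has the same answers on $Q(B)$. By Lemma~\ref{Lem_determined}, we have
$\Theta_{\pi'}\in B$, so that $\Theta_{\pi'}$ makes $\sigma$ true. Then
$t$ is the target of $\pi'$, which contradicts safety.
\item Assume that $B\subseteq B'\cup B''$ for earlier boxes $B',B''$. The
set $Q(B)\cup Q(B')\cup Q(B'')$ has fewer than $L$ elements.
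Lemma~\ref{Lem_safe} gives a $\pi'$ that is safe for this set, and has the
same answers on $Q(B)$. Again $\Theta_{\pi'}\in B$. Hence $\Theta_{\pi'}$
lies in $B'$ or $B''$, which contradicts the induction hypothesis.
\end{itemize}
The last box contains all assignments, and has $Q(B)=\emptyset$. Every
pointing is safe for it, so that we have a contradiction.
\end{proof}

\noindent
In order to obtain a Boolean problem, we use the order encoding
\cite{Tamura2009}.

\begin{defi}
\label{Def_bool}
The GCSP $\Delta_{L,n}$ over $\{0,1\}$ results from $\Gamma_{L,n}$ by
replacing every variable with a cell of $m$ Boolean variables. In all
blockings, the value $a$ is replaced by the word $1^a0^{m-a}$. In
addition, every cell gets the cell blockings $1^i0^k1$, for all $i\ge0$
and $k\ge1$ with $i+k<m$.
\end{defi}

\begin{proof}[Proof of Theorem~\ref{Thm_main}(2)]
The problem $\Delta_{L,n}$ is woven. Its cell blockings exclude exactly
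the words that are not of form $1^a0^{m-a}$. Hence it is unsolvable.

Take a box refutation of $\Delta_{L,n}$. Replace every box by the set of
assignments of $\Gamma_{L,n}$ whose encoding lies in it. The $i$-th bit
of the encoding of $a$ is $1$ iff $a\ge i$, so that the result is again a
box. Condition~2 of Definition~\ref{Def_box} is preserved. A box on which
a cell blocking is true becomes empty. A box on which another blocking is
true becomes a box on which the corresponding blocking of $\Gamma_{L,n}$
is true. We have obtained a box refutation of $\Gamma_{L,n}$ of the same
length.

Now put $n=L\cdot4^{L+1}$, so that $n/(4TL)=2^L$. By
Lemma~\ref{Lem_to_box} and Theorem~\ref{Thm_box}, every refutation of
$\Delta_{L,n}$ has length at least $2^{L^2/6-1}$. There are $O(TLm^2)$
blockings, each with at most $Lm$ variables. Hence
\[ N=O(TL^2m^3)=O(L^8\,2^{13L}). \]
It follows that $L=\Omega(\log N)$, and that the length is
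$N^{\Omega(\log N)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor_sat}]
Let $\mathcal H$ consist of the hypergraphs of the $\Delta_{L,n}$, up to
renaming. Their $\beta$-hypertree width is bounded by
Lemma~\ref{Lem_width}. Every CNF formula with such a hypergraph is woven.
It remains to find a layout in polynomial time.

The hyperedges have sizes $2,3,\ldots,m$ and $2m,3m,\ldots,Lm$, which
determines $m$ and $L$. The cells are the hyperedges of size $m$. They
are ordered by the smaller hyperedges inside them, except for the first
two variables, whose order is irrelevant. The columns are the hyperedges
of size $Lm$. The hyperedges of size $2m$ that do not lie in a column join
the cells into paths. A cell belongs to row $j$ iff its path has $2^j$
cells. The path of row $L$ orders the columns, up to reversal.
\end{proof}

\begin{rem}
\label{Rem_fixed}
Theorem~\ref{Thm_box} also gives a bound for fixed formulas. For fixed
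$L$, the problems $\Gamma_{L,n}$ come from a single geometric formula
with $k=L2^L$ variables, and have size $N=\Theta(n^4)$. They can be solved
in time $N^c$, with $c$ independent of $L$. Box refutations need length
$\Omega(N^{L/24})$, where the exponent grows like $\log k$. This covers
lemmas that consist of upper and lower bounds on variables. It does not
cover flat lemmas over the large domain, because these can state that a
variable is even.
\end{rem}

\section{Short Refutations with Flat Lemmas}
\label{Sect_upper}

We show that the lower bound is optimal for woven problems, up to the
constant in the exponent. It is easiest to describe the refutation by a
game.

A \emph{piece} is an open word or a frontier word, of a cell or of a
column. There are $N^{O(1)}$ pieces. In the game, a prover keeps a
\emph{record}, which is a substlet that is a union of at most $c$ pieces.
Initially it is empty. The prover may forget pieces. He may also extend
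the record by asking for the value of an unassigned variable, provided
that the result is a record for every answer. An adversary gives the
answers, and need not respect answers that have been forgotten. The prover
wins when the record contains a blocking.

\begin{lem}
\label{Lem_game}
If the prover can force a win, then there is a refutation with flat
lemmas of length $N^{O(c)}$.
\end{lem}
\begin{proof}
Call a substlet $\alpha$ \emph{refuted} if $\neg\beta$ has been derived
for some $\beta\subseteq\alpha$. First derive $\neg\sigma$ for all
blockings. Suppose that a record $\alpha$ is not refuted, and that for
some unassigned $v$, all $\alpha\cup\{v/x\}$ are refuted, by lemmas
$\neg\beta_x$. Then $\beta_x$ contains $v/x$. RESOLUTION on $v$ gives a
lemma $\neg\beta$ with $\beta\subseteq\alpha$. Repeat this as long as
possible. Every step refutes another record, so that there are $N^{O(c)}$
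steps.

If the empty record is not refuted at the end, the adversary can keep the
record unrefuted forever. This is because forgetting preserves being
unrefuted, and every variable has an answer that preserves it. In that
case the prover never wins.
\end{proof}

\noindent
The prover has three basic operations, each of which needs at most two
additional pieces.
\begin{itemize}
\item He \emph{reads a cell} by asking for its variables in order, until
      he has a frontier word. Variables in the record need not be asked.
      He obtains a state, or he wins.
\item He \emph{reads a column} by reading its cells in order, until he has
      a frontier word of the column. He obtains an exit, or he wins.
\item If the record contains exits $p,q$ such that $p_j$ does not reach
      $q_j$, he \emph{walks} along row $j$. He reads the cells between $p$
      and $q$ from left to right, always keeping the previous state. Two
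      neighbouring states must form a row blocking, so that he wins.
\end{itemize}

\noindent
Following Lemma~\ref{Lem_rec} from the top could require many exits in
the record. Instead, the prover starts in the middle and works outwards.

\begin{algo}
\label{Algo_higher}
Let $p,q$ be exits of columns $l<r$ that are in the record. Assume that
$(p,q,h)$ is not fillable. The procedure $\mathbf{higher}(p,q,h)$ either
wins, or returns an inner exit of height greater than $h$, which is then
in the record. Whenever it obtains such an exit, it returns it at once.
\begin{description}
\item[START] If $r=l+1$, the record contains a row blocking. Otherwise,
let $t=\lfloor(l+r)/2\rfloor$. Read column $t$, obtaining $a$. Read column
$t+1$, obtaining $b$. (If $t+1=r$, then $b=q$.) Put $g=\min(|a|,|b|,h)$.
Unless the prover has won, $(a,b,g)$ is fillable.
\item[PICK] One of $a,b$ is an inner exit of height exactly $g$. We
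describe the case where it is $a$. The other case is its mirror image.
\item[SEARCH] Put $a':=p$. As long as $(a',a,g)$ is not fillable, put
$a':=\mathbf{higher}(a',a,g)$.
\item[JOIN] Let $g'=\min(|a'|,|b|,h)$. If there is a $j$ with $g<j\le g'$
for which $a'_j$ does not reach $b_j$, then walk along row $j$. Otherwise,
put $a:=a'$ and $g:=g'$, and continue at PICK.
\end{description}
A call forgets all pieces that it has added, except for the current
values of $a,b,a'$. When it returns, it keeps only its result.
\end{algo}

\begin{lem}
Algorithm~\ref{Algo_higher} is correct, and it uses $O(\log(T+1))$ pieces.
\end{lem}
\begin{proof}
We use induction on $r-l$. At PICK, the following invariant holds: Exit
$a$ belongs to a column in $[l,t]$, and $b$ to a column in $[t+1,r]$.
Either $a=p$, or $a$ is inner with height at most $h$. The same holds for
$b$ and $q$. Finally, $(a,b,g)$ is fillable, with $g=\min(|a|,|b|,h)$.

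Since $(p,q,h)$ is not fillable, at least one of $a,b$ is inner. Since
$|p|,|q|\ge h$, the minimum $g$ is attained by an inner one. This
justifies PICK.

During SEARCH we always have $|a'|\ge g$. Every recursive call moves $a'$
to the right, while it stays to the left of $a$. Hence the loop ends. If
JOIN is reached, both $(a',a,g)$ and $(a,b,g)$ are fillable, and $|a|=g$.
By SPLIT, $(a',b,g)$ is fillable. If the prover does not walk, then
repeated use of ROW shows that $(a',b,g')$ is fillable. This restores the
invariant. Every round moves $a$ or $b$ outwards, and the invariant
excludes $(a,b)=(p,q)$. Hence the procedure eventually wins or returns.

All recursive calls take place within $[l,t]$ or within $[t+1,r]$. Both
have length at most $(r-l)/2$. The recursion depth is therefore
$O(\log(T+1))$, and every active call keeps a bounded number of pieces.
\end{proof}

\noindent
If the GCSP is unsolvable, the prover can call
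$\mathbf{higher}(e_0,e_{T+1},L)$. No exit has height greater than $L$, so
that he wins. Since $T\le N$, Lemma~\ref{Lem_game} gives part~3 of
Theorem~\ref{Thm_main}.

\section{Translation to SAT}
\label{Sect_SAT}

The two translations of \cite{deNivelle2018} have no atoms for the
prefixes of blockings. For woven problems, adding such atoms removes the
lower bound.

\begin{defi}
\label{Def_trans}
Consider a woven GCSP with a layout, including columns $0$ and $T+1$. The
translation has an atom $[a]$ for every state $a$ of every cell, and an
atom $[s]$ for every exit $s$ of every column. Its clauses are:
\begin{enumerate}
\item For every cell, the disjunction of its states, and
      $\neg[a]\vee\neg[a']$ for every two distinct states $a,a'$ of this cell.
\item For every column, the disjunction of its exits.
\item For every exit $s$ and $j\le|s|$, the clause $\neg[s]\vee[s_j]$.
\item For all neighbouring states $a,b$ that form a row blocking, the
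      clause $\neg[a]\vee\neg[b]$.
\end{enumerate}
\end{defi}

\noindent
The translation takes polynomial time. By Lemma~\ref{Lem_states}, it is
satisfiable iff the GCSP is solvable. Below, deriving a clause means
deriving it or one of its subclauses.

\begin{lem}
\label{Lem_reach}
If $p_j$ does not reach $q_j$, then $\neg[p]\vee\neg[q]$ has a resolution
derivation of polynomial length.
\end{lem}
\begin{proof}
Let $p,q$ belong to columns $l<r$. For $t=l+1,\ldots,r$, we derive
\[ \neg[p]\ \vee\ \bigvee\{\,[b] \mid b \text{ is a state of } C_{t,j}
   \text{ that is reached by } p_j\,\}. \]
For $t=l$, we use $\neg[p]\vee[p_j]$ in its place. Assume that we have the
clause for $t$. Let $b'$ be a state of $C_{t+1,j}$ that is not reached.
It forms a row blocking with every state in this clause, so that part~4
gives $\neg[p]\vee\neg[b']$. Resolving these clauses with the disjunction
of all states of $C_{t+1,j}$ gives the clause for $t+1$.

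The clause for $t=r$ does not contain $[q_j]$. Part~1 now gives
$\neg[p]\vee\neg[q_j]$, and part~3 finishes the derivation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_main}(4)]
For every triple $(p,q,h)$ that is not fillable, we derive
\[ K(p,q,h)\ =\ \neg[p]\vee\neg[q]\vee
   \bigvee\{\,[s] \mid s \text{ is an inner exit with } |s|>h\,\}. \]
We proceed in order of increasing $h+(r-l)$, where $l,r$ are the columns
of $p,q$. If $h=0$, there is an inner column, and the disjunction of its
exits is a subclause of $K(p,q,0)$.

Let $h\ge1$. Both cases of Lemma~\ref{Lem_rec} fail. If $p_h$ does not
reach $q_h$, we apply Lemma~\ref{Lem_reach}. Otherwise, $(p,q,h-1)$ is not
fillable, and we have $K(p,q,h-1)$. It differs from $K(p,q,h)$ only by the
atoms $[s]$ of the inner exits of height $h$. For each of those, SPLIT
fails, so that we have $K(p,s,h)$ or $K(s,q,h)$. Both consist of
$\neg[s]$ and literals of $K(p,q,h)$. Hence all these atoms can be
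resolved away.

There are polynomially many triples, and each takes polynomially many
steps. If the GCSP is unsolvable, we obtain
$K(e_0,e_{T+1},L)=\neg[e_0]\vee\neg[e_{T+1}]$. Both atoms occur as unit
clauses in part~2, which gives the empty clause.
\end{proof}

\section{Conclusions}

The hypergraph of a matching problem can guarantee a polynomial
algorithm, while both lemma calculi and both SAT translations of
\cite{deNivelle2018} have only superpolynomial refutations. This already
happens for Boolean variables and bounded $\beta$-hypertree width. For
woven problems we determined the worst-case length of refutations with
flat lemmas, which is $N^{\Theta(\log N)}$.

The proofs also show what is missing. The clauses $K(p,q,h)$ state that
some column between $p$ and $q$ follows a blocking for at least $h$
cells, and then leaves it. In the hard Boolean problems, both kinds of
lemmas are disjunctions of single assignments, and cannot say this
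concisely. Once the prefixes of blockings have names, ordinary resolution
is sufficient. The lower bound does not apply to solvers that introduce
such names by themselves.

Two questions remain open. The first is whether another polynomial class
of hypergraphs requires refutations of exponential length.
Section~\ref{Sect_upper} shows that woven problems do not. The second
concerns fixed formulas and large domains. Remark~\ref{Rem_fixed} gives
unbounded exponents for lemmas made of intervals. We do not know whether
woven problems force unbounded exponents for flat lemmas in that setting.

\end{document}
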